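# The ID Policy Tolerates Shuffling up to a Sharp Threshold in Average-Reward Restless Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ID policy of Hong, Xie, Chen and Wang serves the $N$ arms of a restless bandit in one fixed order. It has an $O(1/\sqrt N)$ optimality gap under a unichain and aperiodicity assumption. We determine how far the order may vary over time. Let $\alpha$ be the fraction of activated arms and $\gamma=\max\{\alpha,1-\alpha\}$. What matters is the number of distinct arms that pass through the last $b$ positions of the order in a short time. If this number stays below $b/\gamma$ by a constant factor for all $b$, the guarantee survives on every instance. If it stays above $b/\gamma$ by a constant factor for one $b\gg\sqrt N$, some fixed instance loses asymptotically at least $b/(\gamma N)$ per arm, and this constant is sharp. New rates appear at the threshold. For $\alpha=1/2$, alternating between two independent random orders gives a worst-case gap of order $N^{-1/4}$, cycling through three gives a limiting gap of $3-\sqrt5$, and alternating an order with its reverse can lose all the reward.

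**Keywords:** restless bandits; long-run average reward; asymptotic optimality; ID policy.

## 1. Introduction

A restless bandit (RB) [1] consists of $N$ copies of a two-action Markov decision process (MDP), called arms. Exactly $\alpha N$ arms must be activated at each step. We consider the long-run average reward per arm. A policy is asymptotically optimal if its distance from the optimum, the optimality gap, vanishes as $N\to\infty$.

Classical policies rank the *states*, and their guarantees need a global attractor property [2, 3]. Hong, Xie, Chen and Wang [4] removed this condition. The simplest of their policies, the ID policy, ranks the *arms*. Each arm draws an ideal action from the optimal single-armed policy, and these actions are granted in order of arm ID for as long as the budget permits. The gap is $O(1/\sqrt N)$ whenever the single-armed policy induces an aperiodic unichain.

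With a fixed order, the same arms absorb the corrections forever, a drawback noted in [4, Remark 1]. The obvious remedy is to take turns, by rotating, reversing or reshuffling the order. However, an example in [5] shows that drawing a new uniformly random order at every step can earn almost nothing. This raises the following question: *How much can the order of the arms change over time before the ID policy stops being asymptotically optimal, and how much reward is lost beyond that point?*

### 1.1. Our contributions

**Answer to the question.** There is a sharp threshold, and it depends only on the budget. The last $b$ positions of the order may be shared among up to $b/\gamma$ arms, where $\gamma=\max\{\alpha,1-\alpha\}$. Theorems 1 and 2 bound the gap on the two sides of this threshold, with the same leading constant. Theorem 3 treats periodic schedules at the threshold.

The table shows some consequences for $\alpha=1/2$ and rewards in $[0,1]$. A number is the supremum over instances of the limiting gap. "Order $f$" means $O(f)$ on every instance and $\Omega(f)$ on some instance.

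| Schedule of orders | Worst-case gap |
|---|---|
| One fixed order [4] | $O(N^{-1/2})$ |
| Rotation by $v$ places per step, $\sqrt N\ll v\le N/3$ | order $v/N$ |
| Reshuffling within geometric classes of ratio $q<2$ | $O(N^{-1/2})$ |
| The same with $q>2$ | $1$ |
| Two independent random orders in turn | order $N^{-1/4}$ |
| Three independent random orders in turn | $3-\sqrt5$ |
| An order and its reverse in turn | $1$ |

**Proof techniques.** The upper bounds control how far from the end of the order the budget runs out. Below the threshold this depth contracts geometrically. At the threshold it has only an additive drift, which we combine with a multiparameter version of a Lyapunov function from [4]. The lower bounds use arms that store their future ideal actions in a shift register. They hold from every initial state, for the long-run reward at fixed $N$.

### 1.2. Paper organization

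Section 2 reviews related work and Section 3 gives the model. Section 4 states the results. Section 5 contains two lemmas, and Sections 6–8 prove the theorems. Section 9 derives the table, and Section 10 concludes.

## 2. Related work

**Related work on conditions and rates.** Asymptotic optimality without a global attractor was obtained in [5] under a synchronization assumption, in [4] for aperiodic unichains, and under other conditions in [6, 7, 8]. Further assumptions give faster rates [8, 9, 10]. Those papers design policies. We instead fix the ID policy and ask which of its orderings work.

**Related work on the order of the arms.** The ID policy has been extended to heterogeneous weakly-coupled MDPs [11] and to learning [12]. In [11] the arms are reordered once, before the policy starts. All guarantees for the ID policy that we know of keep the order constant in time. The simulation-based policy of [5] allows arbitrary tie-breaking, but needs the synchronization assumption.

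The benefit of concentrating rejections on the same clients is known in overload control. Examples are persistent dropping [13] and user priorities that are rehashed only once an hour [14]. We know of no earlier threshold of the kind proved here.

**Ideas used from earlier work.** The virtual arms in Section 6 are adapted from [5], though here they serve only the analysis. Arms that are reset by a wrong action appear in the counterexamples of [4, 5]. Focus sets, and the Lyapunov function that we extend in Section 8, are from [4].

## 3. Problem setup

### 3.1. Restless bandit problem

Fix a rational $\alpha\in(0,1)$ and consider those $N$ for which $\alpha N$ is an integer. Each arm $i\in[N]$ has a finite state space $\mathbb S$, actions $\{0,1\}$, transition kernel $P(s,a,s')$ and reward $r(s,a)\in[0,1]$. Its state and action at time $t$ are $S_t(i)$ and $A_t(i)$. Arms move independently given their states and actions, and $\sum_iA_t(i)=\alpha N$ for all $t$.

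For a policy $\pi$ and initial states $\boldsymbol S_0$, let
$$R^-(\pi,\boldsymbol S_0)=\liminf_{n\to\infty}\frac1{nN}\sum_{t<n}\sum_{i\in[N]}\mathbb E\,r(S_t(i),A_t(i)).$$
The optimal reward $R^*(N,\boldsymbol S_0)$ is the supremum over $\pi$, and the optimality gap is $\mathrm{Gap}=R^*-R^-$.

### 3.2. LP relaxation and optimal single-armed policy

Let $R^{\rm rel}$ be the maximum of $\sum_{s,a}r(s,a)y(s,a)$ over probability vectors $y$ satisfying
$$\sum_sy(s,1)=\alpha,\qquad \sum_{s',a}y(s',a)P(s',a,s)=\sum_ay(s,a)\quad\forall s.$$
Then $R^*\le R^{\rm rel}$ [4]. Given an optimal $y^*$, put $\mu^*(s)=\sum_ay^*(s,a)$. The optimal single-armed policy is $\bar\pi^*(a|s)=y^*(s,a)/\mu^*(s)$, or $1/2$ if $\mu^*(s)=0$. Its transition matrix is $P_{\bar\pi^*}$.

**Assumption 1 (Unichain and aperiodicity).** $P_{\bar\pi^*}$ has one recurrent class, and this class is aperiodic.

An *instance* is a single-armed MDP together with an optimal $y^*$ satisfying Assumption 1. Instances do not depend on $N$.

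### 3.3. Additional notation

Let $\beta=\min\{\alpha,1-\alpha\}$ and $\gamma=1-\beta$. For a bounded random sequence $X_t$, write
$$\langle X\rangle=\limsup_{n\to\infty}\frac1n\sum_{t<n}\mathbb EX_t.$$
This average is subadditive and invariant under time shifts. The letter $C$ denotes constants that may change from line to line. They never depend on $N$, the initial states or the orders.

## 4. Main results: policies and optimality guarantees

### 4.1. Shuffled ID policies

A *schedule* is a sequence $\sigma_0,\sigma_1,\dots$ of orderings of $[N]$. It is either deterministic or drawn independently of the arms' randomness. For an integer $b\ge0$, let $\mathrm{Tail}_t(b)$ be the last $\min\{b,N\}$ arms in $\sigma_t$, and let $\mathrm{Head}_t(b)$ be the other arms.

**Algorithm 1 (Shuffled ID policy).** At each time $t$:

1. Independently sample ideal actions $\widehat A_t(i)\sim\bar\pi^*(\cdot|S_t(i))$.
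2. Let $d_t$ be the smallest $d\ge0$ such that the ideal actions in $\mathrm{Head}_t(d)$ include at most $\alpha N$ ones and at most $(1-\alpha)N$ zeros.
3. Give the arms in $\mathrm{Head}_t(d_t)$ their ideal actions. Give the others action $0$ if $\sum_i\widehat A_t(i)\ge\alpha N$, and action $1$ otherwise.

A constant schedule gives the ID policy of [4]. We call an arm *overridden* at time $t$ if $A_t(i)\ne\widehat A_t(i)$. From now on, $\mathrm{Gap}$ and $R^-$ refer to Algorithm 1.

**Definition 1 (Spread).** For a window length $T$, let
$$\mathcal U_{t,T}(b)=\bigcup_{(t-T+1)^+\le\tau\le t}\mathrm{Tail}_\tau(b),\qquad U_{t,T}(b)=|\mathcal U_{t,T}(b)|.$$
We call $U_{t,T}(b)$ the *spread* of $b$. For $\lambda>1$, let $\kappa_t(T,\lambda)$ be the largest integer $b\ge0$ with $U_{t,T}(b)\ge\lambda b$.

Here is the intuition. Suppose $U$ arms were overridden recently, and all of them now ask for the scarcer action. Their share of that action is $\beta U$, so about $\gamma U$ arms must be overridden at each step. The schedule distributes $b$ overrides per step over $U(b)$ arms. Hence the number of overrides evolves roughly as $b\mapsto\gamma U(b)$.

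### 4.2. The two sides of the threshold

**Theorem 1 (Upper bound).** *Fix an instance and $\lambda\in(1,1/\gamma)$. There are $T$ and $C$ such that, for every $N$, $\boldsymbol S_0$, schedule and integer $b\ge0$,*
$$\mathrm{Gap}\le R^{\rm rel}-R^-\le\frac{b}{\gamma N}+\frac C{\sqrt N}+\frac CN\big\langle(\kappa_t(T,\lambda)-b)^+\big\rangle .$$

A constant schedule has $\kappa_t=0$. Taking $b=0$ recovers the rate of [4], and in particular
$$R^{\rm rel}-R^*\le C/\sqrt N.\tag{1}$$

**Theorem 2 (Lower bound).** *Fix $\lambda>1/\gamma$, $T\ge1$ and $\eta>0$. There are an instance and a constant $C$ with the following property. Suppose that $N$, $b$ and a schedule satisfy*
$$\mathbb P\big(U_{t,T}(b)<\lambda b\,\big|\,\sigma_0,\dots,\sigma_{t-T}\big)\le e^{-\eta b^2/N}\qquad\forall t\ge T-1.\tag{2}$$
*Then, for every $\boldsymbol S_0$,*
$$\mathrm{Gap}\ge\frac b{\gamma N}-\frac C{\sqrt N}.$$

For a deterministic schedule, (2) simply says that $U_{t,T}(b)\ge\lambda b$.

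Given one schedule for each $N$, define the *worst-case limiting gap*
$$\mathcal L=\sup_{\text{instances}}\ \limsup_{N\to\infty}\ \max_{\boldsymbol S_0}\mathrm{Gap}.$$

**Corollary 1 (Exact worst-case gap).** *Consider deterministic schedules. Suppose that for all large $T$ and all $x\in[0,1]$, $U_{t,T}(\lfloor xN\rfloor)/N\to u_T(x)$ uniformly in $t\ge T-1$. Let $u=\sup_Tu_T$ and $\phi(\lambda)=\sup\{x:u(x)\ge\lambda x\}$. Then*
$$\lim_{\lambda\downarrow1/\gamma}\phi(\lambda)\ \le\ \gamma\mathcal L\ \le\ \lim_{\lambda\uparrow1/\gamma}\phi(\lambda).$$
*In particular, $\mathcal L=0$ if $\sup_{x>0}u(x)/x<1/\gamma$, and $\mathcal L>0$ if this supremum exceeds $1/\gamma$. If $\phi$ is continuous at $1/\gamma$, then $\mathcal L$ is the largest solution of*
$$y=u(\gamma y).$$

*Proof.* Let $1<\lambda'<\lambda<1/\gamma$, and apply Theorem 1 with $b=\max_t\kappa_t(T,\lambda)$. Suppose $b/N\to x>0$ along a subsequence. Then $x<1$, and $u(x')\ge\lambda x\ge\lambda'x'$ for $x'$ slightly above $x$. Hence $x\le\phi(\lambda')$, which gives the upper bound.

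Next let $\lambda'>\lambda>1/\gamma$, and let $x>0$ satisfy $u(x)\ge\lambda'x$. Some $T$ has $u_T(x)>\lambda x$. Theorem 2 with $b=\lfloor xN\rfloor$ then gives $\gamma\mathcal L\ge x$.

Finally, $\phi(1/\gamma)/\gamma=\sup\{y:u(\gamma y)\ge y\}$. This is the largest fixed point because $u$ is nondecreasing. ∎

### 4.3. Periodic schedules at the threshold

Suppose the schedule is deterministic with period $k$. Write $\mathcal U(b)=\bigcup_{j<k}\mathrm{Tail}_j(b)$ and $U(b)=|\mathcal U(b)|$. Define the *margin* $g(b)=b-\gamma U(b)$. For $K>0$, let
$$b^+(K)=\max\{b\le N:g(b)\le K\sqrt N\},$$
$$b^-(K)=\max\{b\le N:g(b')\le K\sqrt N\text{ for all }b'\le b\}.$$

**Theorem 3 (Critical window).** *Fix $k$. The following bounds hold for all $N$, all $\boldsymbol S_0$ and all schedules of period $k$.*

*(a) For every instance there are $K$ and $C$ such that*
$$\mathrm{Gap}\le \frac{b^+(K)}{\gamma N}+\frac C{\sqrt N}.$$

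*(b) For every $K>0$ and $\varepsilon\in(0,1)$ there are an instance and $C$ such that*
$$\mathrm{Gap}\ge(1-\varepsilon)\frac{b^-(K)}{\gamma N}-\frac C{\sqrt N}.$$

The two quantities $b^\pm$ coincide when $g$ is nondecreasing. This covers every pair of orders at $\alpha=1/2$.

**Corollary 2 (Two orders).** *Let $\alpha=1/2$ and $k=2$, and let $I(b)=|\mathrm{Tail}_0(b)\cap\mathrm{Tail}_1(b)|$. Then*
$$b^-(K)=b^+(K)=\max\{b\le N:I(b)\le2K\sqrt N\}.$$
*The policy is asymptotically optimal on every instance if and only if $I(\lfloor xN\rfloor)/\sqrt N\to\infty$ for every $x\in(0,1]$.*

*Proof.* We have $U(b)=2b-I(b)$, so $g=I/2$ is nondecreasing. The stated condition says that $b^\pm(K)=o(N)$ for every $K$. Apply Theorem 3. ∎

## 5. Two lemmas

The first lemma is the source of the constant $\gamma$ in the upper bounds.

**Lemma 1 (Feasibility).** *Let $D\subseteq[N]$, $d\ge0$ and $H=\mathrm{Head}_t(d)$. Then $d_t\le d$ whenever*
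$$\gamma|H\setminus D|+\Big|\sum_{i\in H\cap D}(\widehat A_t(i)-\alpha)\Big|\le\beta d .$$

*Proof.* We may assume $d\le N$. Let $e$ be the absolute value in the display. The number of ideal ones in $H$ is at most
$$\alpha|H|+(1-\alpha)|H\setminus D|+e\le\alpha(N-d)+\beta d\le\alpha N.$$
The number of ideal zeros is at most $(1-\alpha)|H|+\alpha|H\setminus D|+e$, which is at most $(1-\alpha)N$ in the same way. ∎

The second is a standard quadratic drift bound from queueing theory.

**Lemma 2 (Additive drift).** *Let $c\in(0,1]$, and let $w_t\ge0$ be bounded and adapted to a filtration $\mathcal F_t$. Suppose*
$$w_{t+1}\le w_t-c\min\{w_t,1\}+\chi_t,\qquad\chi_t\ge0,\qquad\mathbb E[\chi_t^2|\mathcal F_t]\le c^2/4.$$
*Then $\langle w\rangle\le2$.*

*Proof.* We have $\mathbb E[\chi_t|\mathcal F_t]\le c/2$ and $w\min\{w,1\}\ge w-1/4$. Squaring the recursion gives
$$\mathbb E[w_{t+1}^2|\mathcal F_t]\le w_t^2-2c(w_t-\tfrac14)+cw_t+\tfrac54c^2\le w_t^2-cw_t+2c.$$
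Take expectations and average over $t$. ∎

## 6. Proof of Theorem 1 (Upper bound)

We choose $T$ at the end. Write $\kappa_t=\kappa_t(T,\lambda)$ and $\theta=\gamma\lambda<1$.

### 6.1. Virtual arms

Attach to each arm a virtual arm $(\widetilde S_t(i),\widetilde A_t(i))$ that starts from $\mu^*$ and always follows $\bar\pi^*$. The virtual arms are independent of each other and of the schedule. If $S_t(i)=\widetilde S_t(i)$, set $\widehat A_t(i)=\widetilde A_t(i)$. If in addition arm $i$ is not overridden, set $S_{t+1}(i)=\widetilde S_{t+1}(i)$. In all other cases the real arm uses fresh randomness. This coupling preserves the law of the real system.

By Assumption 1, some power of $P_{\bar\pi^*}$ has a strictly positive column. Hence there are $C_0$ and $\rho<1$ such that two independent copies of the chain, from any initial states, avoid each other for $n$ steps with probability at most $C_0\rho^n$.

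Call arm $i$ *stale* at time $t$ if $S_t(i)\ne\widetilde S_t(i)$ and the arm was not overridden at any time in $(t-T,t)$. Let $Q_t$ be the number of stale arms. At most $d_\tau$ arms are overridden at time $\tau$. Splitting by the time of the last override gives
$$\mathbb EQ_t\le C_0\rho^tN+C_0\sum_{\tau\le t-T}\rho^{t-\tau-1}\mathbb Ed_\tau.$$
Therefore
$$\langle Q\rangle\le\nu_T\langle d\rangle,\qquad\nu_T=C_0\rho^{T-1}/(1-\rho).\tag{3}$$

Define
$$\xi_t=\max_{a\ge0}\Big|\sum_{i\notin\mathcal U_{t,T}(a)}(\widetilde A_t(i)-\alpha)\Big|.$$
Given the schedule, the sets in this maximum are fixed and nested, and the $\widetilde A_t(i)$ are independent Bernoulli$(\alpha)$ variables. Doob's $L^2$ inequality gives $\mathbb E\xi_t\le\sqrt N$.

### 6.2. Contraction

Let $e_t=\xi_t+Q_t+1$, and let $m_t$ be the maximum of $\kappa_t+1$ and the values $d_\tau$ with $\tau\in(t-T,t)$.

**Lemma 3.** *With $C_1=2/(1-\theta)$, we have $d_t\le\theta m_t+C_1e_t$.*

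*Proof.* Put $a=\max\{m_t,\lceil e_t/(1-\theta)\rceil\}$ and $d=\lfloor\theta a+e_t\rfloor$. Then $d\le a$ and $d\le\theta m_t+C_1e_t$. It suffices to show $d_t\le d$, and we may assume $d\le N$.

Let $D=[N]\setminus\mathcal U_{t,T}(a)$ and $H=\mathrm{Head}_t(d)$, so that $D\subseteq H$. No arm in $D$ was overridden during $(t-T,t)$. Thus all but at most $Q_t$ of these arms have $\widehat A_t(i)=\widetilde A_t(i)$, and
$$\Big|\sum_{i\in D}(\widehat A_t(i)-\alpha)\Big|\le e_t-1.$$
Since $a>\kappa_t$, we have $|H\setminus D|=U_{t,T}(a)-d\le\lambda a-d$. The left side in Lemma 1 is therefore at most $\theta a+e_t-1-\gamma d\le\beta d$. ∎

### 6.3. Bounding the optimality gap

Divide time into blocks $I_n=[nT,(n+1)T)$, and put
$$w_n=\max_{t\in I_n}(d_t-b)^+,\qquad f_n=\sum_{t\in I_n}\big(C_1e_t+(\kappa_t+1-b)^+\big).$$
For $n\ge1$ and $t\in I_n$,
$$\max\{m_t,d_t\}\le b+\max\{w_{n-1},w_n\}+(\kappa_t+1-b)^+.\tag{4}$$
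Lemma 3 gives $w_n\le\theta\max\{w_{n-1},w_n\}+f_n$. Whichever term attains the maximum, it follows that $w_n\le\theta w_{n-1}+f_n/(1-\theta)$.

Let $\bar\kappa=\langle(\kappa_t-b)^+\rangle$. Using (3) and $\langle d\rangle\le b+\langle w\rangle$, we obtain
$$\langle w\rangle\le\frac{T}{(1-\theta)^2}\Big(C_1\big(2\sqrt N+\nu_T(b+\langle w\rangle)\big)+1+\bar\kappa\Big).$$
Since $T\nu_T\to0$, for any $\varepsilon>0$ we can choose $T$ such that $\nu_T\le\varepsilon$ and
$$\langle w\rangle\le\varepsilon b+C(\sqrt N+\bar\kappa).$$

Each virtual arm has expected reward $R^{\rm rel}$. A real arm has the same state and action as its virtual arm unless it is stale or lies in $\mathcal U_{t,T}(\max\{m_t,d_t\})$. There are at most $Q_t+\lambda\max\{m_t,d_t\}$ such arms. By (3) and (4),
$$N(R^{\rm rel}-R^-)\le\big(\varepsilon(1+\varepsilon)+\lambda(1+2\varepsilon)\big)b+C(\sqrt N+\bar\kappa).$$
As $\lambda<1/\gamma$, the coefficient of $b$ is at most $1/\gamma$ for small $\varepsilon$. ∎

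## 7. Proof of Theorem 2 (Lower bound)

Algorithm 1 is symmetric in the two actions. In both lower bounds we may therefore assume $\alpha\le1/2$, so that $\gamma=1-\alpha$.

### 7.1. Shift-register arms

For an integer $L\ge1$, the MDP $\mathcal M_L$ has states $\omega\in\{0,1\}^{2L}$.

- Action $\omega_1$ leads to $(\omega_2,\dots,\omega_{2L},V)$, where $V$ is a fresh Bernoulli$(\alpha)$ coin.
- The other action, called a *deviation*, leads to the all-ones state.
- The reward is $0$ if $\omega_1=\dots=\omega_L=1$, and $1$ otherwise.

Toss a coin at every step, whether or not it is used, and call the coin tossed at time $t$ by the name $V_{t+2L}$. For $t\ge2L$, the $j$th bit of the state at time $t$ is $1$ if the arm deviated during $[t+j-1-2L,t)$. Otherwise it is $V_{t+j-1}$.

Thus the reward at time $t$ is at most the indicator of the event $E_t$ that $V_t,\dots,V_{t+L-1}$ are not all $1$. It is zero if the arm deviated during $[t-L-1,t)$.

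**Lemma 4.** *The LP of $\mathcal M_L$ has a unique optimal solution, with value $1-\alpha^L$. The policy $\bar\pi^*$ never deviates and satisfies Assumption 1.*

*Proof.* Every feasible $y$ is the state-action law of a stationary single-armed process. A deviation at time $t-L-1$ is independent of the coin $V_{t+L-1}$ tossed in that step, and $V_{t+L-1}=0$ implies $E_t$. So the value of $y$ is at most $1-\alpha^L-\gamma\,\mathbb P(\text{deviation})$.

Without deviations, the state after $2L$ steps is a string of independent Bernoulli$(\alpha)$ bits. This chain is irreducible and aperiodic, has activation frequency $\alpha$, and earns $1-\alpha^L$. ∎

Now run Algorithm 1 on $\mathcal M_L$, with coins $V_t(i)$. Deviations are exactly the overrides. The ideal actions and overrides before time $t$ depend only on $\boldsymbol S_0$ and $(\sigma_\tau,V_\tau)_{\tau<t}$, which we call the *past*. Let $B_t$ be the set of arms overridden during $[t-L,t)$. For $t\ge2L$ we have three facts.

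**(F1)** $\widehat A_t(i)\ge V_t(i)$ for all $i$, and $\widehat A_t(i)=1$ for $i\in B_t$.

**(F2)** If $\mathrm{Head}_t(b)$ contains at least $\alpha N$ ideal ones, then every arm in $\mathrm{Tail}_t(b)$ with ideal action $1$ is overridden. This happens in particular if $\sum_i\widehat A_t(i)\ge\alpha N+b$.

**(F3)** The expected reward per arm at time $t$ is at most $R^{\rm rel}-(1-\alpha^L)\,\mathbb E|B_t|/N$.

Fact (F3) holds because $B_t$ is determined by the past, while each arm's event $E_t$ is independent of the past.

### 7.2. Completing the proof

We show that a congested regime ends far more rarely than it starts, as in the usual analysis of metastability.

Choose $1/\gamma<\lambda'<\lambda''<\lambda$ and an integer $m$ with $\lambda(1-\gamma^m)\ge\lambda''$. A *round* consists of $m$ consecutive windows of $T$ steps. An *epoch* consists of $J$ rounds, where $J$ is chosen below. We use $\mathcal M_L$ with $L=2JmT$ and start the first epoch at time $2L$. An arm overridden in one epoch then belongs to $B_t$ throughout the next.

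Put $x=b^2/N$. We may assume that $x$ exceeds a large constant $x_0$, since otherwise the claim follows from $\mathrm{Gap}\ge0$. Then (2) forces $\lambda b\le N$, so $N-b>\alpha N$. The constants $c_2$ and $C_2$ below do not depend on $J$.

For a given round, let $Y$ be the set of arms $i$ such that $i\in\mathrm{Tail}_t(b)$ and $V_t(i)=1$ at some step $t$ of the round. Call the round *congested* if $|Y|\ge\lambda'b$ and, at each of its steps, $\mathrm{Head}_t(b)$ contains at least $\alpha N$ ideal ones. By (F1) and (F2), a congested round overrides all of $Y$. In Steps 1–3, probabilities are conditional on the past at the start of the round.

**Step 1: $Y$ is large.** With probability at least $1-me^{-\eta x}$, all $m$ windows have spread at least $\lambda b$. Fix such orders. Let $n_i$ be the number of windows in which arm $i$ visits the last $b$ positions. By concavity,
$$\mathbb P(i\in Y)\ge1-\gamma^{n_i}\ge(1-\gamma^m)\,n_i/m.$$
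Since $\sum_in_i\ge m\lambda b$, we get $\mathbb E|Y|\ge\lambda''b$. The events $\{i\in Y\}$ are independent, so Hoeffding's inequality gives
$$\mathbb P(|Y|<\lambda'b)\le e^{-2(\lambda''-\lambda')^2x}.$$

**Step 2: Congestion can start.** Let $n=N-b$, $q=\alpha N/n$ and $p=\mathbb P(\mathrm{Bin}(n,\alpha)\ge\alpha N)$. The relative entropy of $\mathrm{Bin}(n,q)$ with respect to $\mathrm{Bin}(n,\alpha)$ is at most
$$\frac{n(q-\alpha)^2}{\alpha\gamma}=\frac{\alpha b^2}{\gamma n}\le2x.$$
An integer mean of a binomial distribution is also a median [15], so $\mathbb P(\mathrm{Bin}(n,q)\ge\alpha N)\ge1/2$. The data-processing inequality gives $2x\ge\frac12\log(1/p)-\log2$. Hence $p\ge e^{-4x}/4$.

For fixed orders, the event $\{|Y|\ge\lambda'b\}$ and the events $\{\sum_{i\in\mathrm{Head}_t(b)}V_t(i)\ge\alpha N\}$ are increasing in the coins. By Harris's inequality [16], increasing events of independent coins are positively correlated. Together with Step 1 and (F1), this shows that any round is congested with probability at least
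$$\tfrac12\big(e^{-4x}/4\big)^{mT}\ge e^{-C_2x}.$$

**Step 3: Congestion persists.** Suppose the previous epoch contained a congested round. Then a set $Y'$ of at least $\lambda'b$ arms has ideal action $1$ throughout the current epoch. At each of its steps,
$$\sum_i\widehat A_t(i)\ge|Y'|+\sum_{i\notin Y'}V_t(i).$$
The right side has mean $\alpha N+\gamma|Y'|\ge\alpha N+\gamma\lambda'b$. It falls below $\alpha N+b$ with probability at most $e^{-2(\gamma\lambda'-1)^2x}$. By Step 1 and a union bound, each round of the current epoch fails to be congested with probability at most $e^{-c_2x}$, for some $c_2>0$.

**Step 4: The long run.** Let $a_j$ be the probability that epoch $j$ has no congested round. Steps 2 and 3 give
$$a_{j+1}\le(1-e^{-C_2x})a_j+e^{-Jc_2x}.$$
Choose $J\ge(C_2+1)/c_2$. Then $\limsup_ja_j\le e^{-x}$, and (F3) yields
$$R^{\rm rel}-R^-\ge(1-\alpha^L)(1-e^{-x})\lambda'b/N.$$
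Since $\lambda'>1/\gamma$, this is at least $b/(\gamma N)$ when $J$ and $x_0$ are large. The theorem follows from (1). ∎

## 8. Proof of Theorem 3 (Critical window)

Throughout, let $\Delta=\lceil\sqrt N\rceil$. Note that $0\le U(b+1)-U(b)\le k$.

### 8.1. Proof of part (a)

We use two known results.

First, by [4, Lemma 1], there are a norm $\|\cdot\|_W$ and $\rho\in(0,1)$ such that $\|(v-\mu^*)P_{\bar\pi^*}\|_W\le\rho\|v-\mu^*\|_W$ for every distribution $v$ on $\mathbb S$.

Second, let $\mathcal H$ be the family of all sets $\bigcap_{j<k}\mathrm{Head}_j(b_j)$. It is closed under intersection. Place each arm at the point of $[N]^k$ given by its $k$ positions, so that these sets correspond to rectangles anchored at the origin. Cairoli's maximal inequality [17, Chapter 1] gives, for independent centered variables $X_i\in[-1,1]$,
$$\mathbb E\max_{F\in\mathcal H}\Big|\sum_{i\in F}X_i\Big|^4\le(4/3)^{4k}\,\mathbb E\Big|\sum_{i\in[N]}X_i\Big|^4\le CN^2.\tag{5}$$

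**Focus set.** We choose $K$ below, and until then the constants $C$ do not depend on it. Let $M_*=b^+(K)+\Delta$. We may assume $M_*\le N$, since otherwise the claimed bound exceeds $1$ for large $C$. Define
$$M_0=N,\qquad M_{t+1}=\max\{M_t-\Delta,\ d_t,\ M_*\},\qquad D_t=[N]\setminus\mathcal U(M_t).$$
Then $D_t\in\mathcal H$ and $g(M_t)>K\Delta/2$. No arm in $D_{t+1}$ is overridden at time $t$, and $|D_{t+1}\setminus D_t|\le k\Delta$. Let $\mathcal F_t$ be the history up to and including the states at time $t$. It determines $D_t$.

**Subset Lyapunov function.** With $\delta_s$ the point mass at $s$, put
$$h_t=\frac1\Delta\max_{F\in\mathcal H}\Big\|\sum_{i\in F\cap D_t}(\delta_{S_t(i)}-\mu^*)\Big\|_W.$$
Let $S'_{t+1}(i)$ be the state that arm $i$ would reach under its ideal action, coupled to equal $S_{t+1}(i)$ when the arm is not overridden. Define
$$\zeta_t=1+\frac1\Delta\max_{F\in\mathcal H}\bigg(\Big\|\sum_{i\in F\cap D_t}(\delta_{S'_{t+1}(i)}-\delta_{S_t(i)}P_{\bar\pi^*})\Big\|_W+\Big|\sum_{i\in F\cap D_t}\big(\widehat A_t(i)-\bar\pi^*(1|S_t(i))\big)\Big|\bigg).$$
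Given $\mathcal F_t$, the summands are centered and independent across arms. Applying (5) to each coordinate gives $\mathbb E[\zeta_t^4|\mathcal F_t]\le C$.

To bound $h_{t+1}$, split $F\cap D_{t+1}$ into its intersection with $D_t$ and at most $k\Delta$ other arms. The set $F\cap D_{t+1}$ belongs to $\mathcal H$, and none of its arms is overridden at time $t$. The contraction property therefore gives
$$h_{t+1}\le\rho h_t+C\zeta_t,\qquad\text{and by convexity}\qquad h_{t+1}^2\le\rho h_t^2+C\zeta_t^2.\tag{6}$$

**Movement of the focus set.** Every set $H=\mathrm{Head}_t(d)$ belongs to $\mathcal H$. Since $\sum_s\mu^*(s)\bar\pi^*(1|s)=\alpha$,
$$\Big|\sum_{i\in H\cap D_t}(\widehat A_t(i)-\alpha)\Big|\le e_t:=C\Delta(h_t+\zeta_t).$$
For $d\ge M_t-\Delta$, we also have
$$\gamma|H\setminus D_t|\le\gamma\big(U(M_t)-M_t+\Delta\big)=\beta(M_t-\Delta)+\Delta-g(M_t).$$
Lemma 1 now gives
$$d_t\le M_t-\Delta+\big\lceil(e_t+\Delta-g(M_t))^+/\beta\big\rceil\le M_t-\Delta+(e_t+2\Delta-K\Delta/2)^+/\beta.$$
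Let $z_t=(M_t-M_*)/\Delta$. Using $\zeta_t\ge1$ and $(y-K/2)^+\le y^2/(2K)$, we obtain
$$z_{t+1}\le(z_t-1)^++\varepsilon_K(h_t^2+\zeta_t^2),\qquad\varepsilon_K=C/K.\tag{7}$$

Put $c=(1-\rho)/2$ and $w_t=z_t+\varepsilon_Kh_t^2/c$. By (6) and (7),
$$w_{t+1}\le w_t-\min\{z_t,1\}-\varepsilon_Kh_t^2+C\varepsilon_K\zeta_t^2\le w_t-c\min\{w_t,1\}+C\varepsilon_K\zeta_t^2.$$
For large $K$, Lemma 2 applies and gives $\langle z\rangle\le2$. Also $\langle h\rangle\le C$ by (6).

**Bounding the optimality gap.** The total reward at time $t$ is at least
$$\sum_{i\in D_t}r(S_t(i),\widehat A_t(i))-|D_t\setminus D_{t+1}|.$$
Given $\mathcal F_t$, the sum has mean at least $|D_t|R^{\rm rel}-C\Delta h_t$. We have $|D_t\setminus D_{t+1}|\le k\Delta z_{t+1}$. Finally, $N-|D_t|=U(M_t)\le M_t/\gamma$ because $g(M_t)>0$. Hence
$$N(R^{\rm rel}-R^-)\le\langle M\rangle/\gamma+C\Delta\le b^+(K)/\gamma+C\sqrt N.\qquad∎$$

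### 8.2. Proof of part (b)

We may assume that $N$ is large. Put
$$\bar\ell=\big\lfloor(1-\varepsilon/2)\min\{b^-(K),\gamma N\}/\Delta\big\rfloor.$$
Since $b^-(K)\le\gamma N+K\Delta$, we have $\bar\ell\Delta\ge(1-\varepsilon/2)b^-(K)-(K+1)\Delta$. By the definition of $b^-$, $U(\ell\Delta)\ge(\ell-K)\Delta/\gamma$ for all integers $0\le\ell\le\bar\ell$.

Choose $m$ with $(k+1)\gamma^m\le1/2$. A round now has $mk$ steps, and an epoch has $J$ rounds. We use $\mathcal M_L$ with $L=2JmK_0$, where $K_0=k$, and start the first epoch at time $2L$. Let $O_n$ be the set of arms overridden in epoch $n$. Define its *level* by
$$\ell_n=\max\{\ell\in\{0,\dots,\bar\ell\}:|\mathcal U(\ell\Delta)\setminus O_n|\le\Delta\}.$$
Then
$$|O_n|\ge(\ell_n-K-1)\Delta/\gamma.\tag{8}$$
We show that fluctuations push the level up towards $\bar\ell$.

Condition on the past at the start of epoch $n+1$, and write $\ell=\ell_n$. Choose $Y\subseteq O_n$ of size $\lfloor(\ell-K-1)^+\Delta/\gamma\rfloor$. For $t$ in epoch $n+1$, (F1) gives
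$$\sum_i\widehat A_t(i)\ge\alpha N+(\ell-K-2+Z_t)\Delta,\qquad Z_t=\frac1\Delta\sum_{i\notin Y}(V_t(i)-\alpha).\tag{9}$$
The $Z_t$ are independent, and $\mathbb EZ_t^4\le3$. At least $\varepsilon N/2$ arms lie outside $Y$. By the central limit theorem, $\mathbb P(Z_t\ge K+3)\ge p_0$ for a constant $p_0=p_0(\alpha,K,\varepsilon)>0$.

**The level usually rises.** Let $\ell'=\min\{\ell+1,\bar\ell\}$. Call a round *successful* if both of the following hold:

- $Z_t\ge K+3$ at all its steps.
- All but at most $\Delta$ arms $i\in\mathcal U(\ell'\Delta)\setminus O_n$ have $V_t(i)=1$ at some step of the round at which $i\in\mathrm{Tail}_t(\ell'\Delta)$.

The set in the second condition has at most $(k+1)\Delta$ arms, and each visits that tail at least $m$ times. By Markov's inequality, the second condition holds with probability at least $1/2$. By Harris's inequality, each round succeeds with probability at least $p_0^{mk}/2$, independently of the others. If some round succeeds, then (9), (F1) and (F2) give $\ell_{n+1}\ge\ell'$.

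**The level cannot fall far.** Let $G=\lceil K+2+\sum_t|Z_t|\rceil$, where the sum is over the first $k$ steps of the epoch. If $G\le\ell$, then (9), (F1) and (F2) show that these steps override every arm of $O_n\cap\mathcal U((\ell-G)\Delta)$. So $\ell_{n+1}\ge\ell-G$ in all cases.

Therefore $w_n=\bar\ell-\ell_n$ satisfies
$$w_{n+1}\le w_n-\min\{w_n,1\}+(G+1)\,\mathbf 1\{\text{no round succeeds}\}.$$
The fourth moment of $G$ is bounded independently of $J$. By the Cauchy–Schwarz inequality, the last term has conditional second moment at most $1/4$ for large $J$. Lemma 2 gives $\langle w\rangle\le2$.

Enlarge $J$ so that $\alpha^L\le\varepsilon/2$. By (8) and (F3),
$$R^{\rm rel}-R^-\ge(1-\varepsilon/2)\frac{(\bar\ell-K-3)\Delta}{\gamma N}\ge(1-\varepsilon)\frac{b^-(K)}{\gamma N}-\frac C{\sqrt N}.$$
Apply (1) to finish. ∎

## 9. Examples

### 9.1. Rotation and occasional reshuffling

Shift the order cyclically by $v\le N/3$ places at each step. Then $U_{t,T}(b)\le b+Tv$, so $\kappa_t\le Tv/(\lambda-1)$. Theorem 1 gives a gap of $O(v/N+1/\sqrt N)$. Conversely, $U_{t,3}(v)=3v$ for $t\ge2$, and $3>1/\gamma$. Theorem 2 gives an instance with gap at least $v/(\gamma N)-C/\sqrt N$. Thus the $O(1/\sqrt N)$ guarantee survives on all instances exactly when $v=O(\sqrt N)$.

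If the order instead changes arbitrarily at a fraction $p$ of the steps, then $\langle\kappa\rangle\le TpN$. The gap is $O(p+1/\sqrt N)$.

### 9.2. Reshuffling within geometric classes

Fix $q>1$. Cut the order into classes at distances $\lfloor Nq^{-j}\rfloor$ from its end, for $j\ge1$. At every step, reshuffle each class uniformly at random. Then $U_{t,T}(b)<qb$ for all $b\ge1$. If $q<1/\gamma$, Theorem 1 gives an $O(1/\sqrt N)$ gap on every instance.

If $q>1/\gamma$, take $x\in(1/q,\gamma)$, $\lambda\in(1/\gamma,1/x)$ and $b=\lfloor xN\rfloor$. Each tail contains all classes but the first, and a uniformly random fixed proportion of the first. Apply Hoeffding's inequality for sampling without replacement at each of $T$ steps. For large $T$, this shows that the spread is at least $\lambda b$ except with probability $e^{-\Omega(N)}$. Theorem 2 gives $\mathcal L\ge x/\gamma$. Letting $x\uparrow\gamma$ shows that $\mathcal L=1$.

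### 9.3. Taking turns among a few orders

Draw $k\ge2$ independent uniform orders once, and use them cyclically. For almost every sequence of draws, $u(x)=1-(1-x)^k$. Since $u(x)/x$ is continuous and strictly decreasing, Corollary 1 shows that $\mathcal L$ is the largest solution in $[0,1]$ of
$$y=1-(1-\gamma y)^k.$$
This is the survival probability of a branching process with $\mathrm{Bin}(k,\gamma)$ offspring. For $k=3$ and $\alpha=1/2$, it equals $3-\sqrt5$. For $k=2$, it equals $(2\gamma-1)/\gamma^2$, which is positive unless $\alpha=1/2$.

The case $k=2$, $\alpha=1/2$ is critical. The overlap $I(b)$ is hypergeometric with mean $b^2/N$. Chernoff bounds and the Borel–Cantelli lemma give, almost surely,
$$b^\pm(K)=(1+o(1))\sqrt{2K}\,N^{3/4}.$$
By Theorem 3, the gap is $O(N^{-1/4})$ on every instance and $\Omega(N^{-1/4})$ on some instance.

Finally, let $\alpha=1/2$ and alternate an order with its reverse. Then $I(b)=0$ for $b\le N/2$, so $b^-(K)\ge N/2$. Theorem 3(b) gives $\mathcal L=1$.

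## 10. Conclusion and discussions

The ID policy does not need a fixed order. It needs the last $b$ positions to be shared among fewer than about $b/\gamma$ arms, at every scale above $\sqrt N$. This threshold does not involve the size of the state space or the mixing time. It permits extensive reshuffling at every step, yet it excludes some very simple ways of taking turns.

Our lower bounds are worst-case statements. The hard instances are independent of $N$ but have large state spaces, and a particular instance may tolerate more shuffling. Our bounds can also fail to match when the spread varies strongly over time, or for critical schedules that are not periodic or have $b^-\ll b^+$. These cases remain open, as does the case of orders that adapt to the arms' history.
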